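# An Exponential Lower Bound for Learning Terminal Games with Small Public Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A player who has a winning strategy in a terminal game with $n$ edges can learn to win with $n$ bits of memory, losing fewer than $n$ plays. We show that nearly all of this memory may be needed even when the winning strategy is very small. For every $\varepsilon>0$ there is a $\delta>0$ with the following property. For infinitely many $n$ there is a family of two-player games on one acyclic graph with $n$ edges, each having a winning strategy that visits at most $n^{\varepsilon}$ positions, such that every deterministic learning rule with at most $n^{1-\varepsilon}$ bits of memory can be made to lose its first $2^{n^{\delta}}$ plays in one of these games. For randomized rules the same holds with high probability, provided that the opponent may read the memory between plays. Neither the computing power of the rule nor the encoding of its memory is restricted.

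## 1 Introduction

A winning strategy in a positional game can be found by trial and error. Böhme, Göring, Tuza and Unger [2] proved that in a terminal game with $n$ edges their rule LNWP loses fewer than $n$ plays whenever the learner has a winning strategy, however the other players behave. The rule keeps a pointer at each position of the learner, so its memory is linear in the size of the game.

Some memory is unavoidable, because the strategy has to be stored in the end. But a winning strategy may visit only a minute part of the game, and then far fewer than $n$ bits describe it. Can such a strategy also be *learnt* with little memory and polynomially many losses?

The main result of Section 4 gives a negative answer for all deterministic rules, and for all randomized rules whose memory is visible to the opponent. We construct games with winning strategies of size at most $n^\varepsilon$ in which $n^{1-\varepsilon}$ bits force $2^{n^\delta}$ losses. In a second range of parameters, with $\nu$ positions belonging to the learner, the winning strategies have size polylogarithmic in $\nu$, and $\nu/\mathrm{polylog}\,\nu$ bits still force superpolynomially many losses. The learner may know the graph, observe all moves, count the plays, and use unlimited space during a play. Randomized rules with secret memory are not covered.

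Several lower bounds of a related kind are known.

- For a single player the problem is close to directed reachability. There, Edmonds, Poon and Achlioptas [3] proved that space $n^{1-\varepsilon}$ forces time $2^{\Omega(\log^2 n)}$ on node-named jumping automata. Savitch's algorithm [13] rules out an exponential bound for reachability.
- Exponential trade-offs hold for pebbling [8], where the memory can only hold vertices.
- With unrestricted encoding, exponential trade-offs hold for learning parities [11] and for convex feasibility [14]. The critical memory there is roughly quadratic in the dimension of the unknown vector. Here it can be an arbitrarily large power of the size of the unknown strategy.
- Memory bounds against adaptive opponents are known for prediction with expert advice [10]. They need instances in which every expert makes errors, whereas a winning strategy never loses.

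We know of no earlier exponential bound for the question above.

The proof has three steps. First, a successful learning rule yields an identity between non-negative functions. The *number of terms* in this identity is exponential in the memory, but their *total weight* is bounded in terms of the number and length of the plays. Second, each term is approximated by local functions, with an error essentially proportional to its weight. Third, a local identity of this form must have exponentially large weight.

The construction is modelled on the lifting of Raz and McKenzie [12]. The second step adapts the approximation of rectangles by juntas [5, 7] and the partitioning method of [6] to overlapping addresses, which we need to keep the graph sparse. The third step is a version of the Sherali–Adams coefficient bound for the sink-of-DAG principle due to Göös et al. [4], whose idea of repeatedly adding and merging paths we follow. Both steps are proved here in the form required.

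**Standard notation.** We write $[d]=\{1,\dots,d\}$, and logarithms are binary. Unless stated otherwise, $\mathbb E$ refers to the uniform distribution. For $z\in\{\pm1\}^N$ let $\chi_I(z)=\prod_{c\in I}z_c$. The only outside result used in the lower bound is Bonami's inequality [9, Theorem 9.21]: if $F$ is a multilinear polynomial of degree at most $j$ in independent uniform signs and $B\ge2$, then
$$(\mathbb E|F|^B)^{1/B}\le (B-1)^{j/2}(\mathbb E F^2)^{1/2}.$$

## 2 Terminal games and learning rules

We need only a special case of the games in [2]. A *board* is a finite acyclic directed graph with an initial vertex $*$. Its vertices are *positions*, its sinks are *terminal*, and every other position belongs to one of two players $p$ and $q$. A board together with a set $W$ of terminal positions is a *game*.

The *trace* of a play is its path from $*$ to a terminal position. Player $p$ wins if the trace ends in $W$ and loses otherwise. Initial segments of traces, complete traces included, are *partial traces*. A *strategy* of $p$ selects a move at each position of $p$. It is *winning* if all traces compatible with it end in $W$, and its *size* is the number of positions on these traces.

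A *learning rule with $S$ bits* has at most $2^S$ memory states, one of them initial. If play number $t$ begins in memory state $m$, the rule acts as follows.

(L1) After a partial trace $\pi$ ending in a position of $p$, it draws a move from a distribution depending only on $(t,m,\pi)$.

(L2) After the play, it draws the next memory state from a distribution depending only on $t$, $m$, the trace, and whether $p$ won.

The rule may depend on the board, but not on $W$. An *opponent* chooses each move of $q$ as a function of $(t,m,\pi)$. This function may depend on $W$ and on the rule.

The dependence on $m$ is what we mean by *public memory*; compare the white-box model of [1]. It discloses nothing if (L2) is deterministic, since $m$ can then be computed from the earlier plays. If (L1) is deterministic as well, all plays are determined in advance. As no trace repeats a position, the opponent then amounts to a fixed sequence of positional strategies, exactly as in [2].

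On a board with $n$ edges and $\nu$ positions of $p$, the rule LNWP stores only its current strategy. It is therefore a deterministic rule with at most $\min\{n,\nu\log n\}$ bits.

## 3 Games with small winning strategies

Fix integers $\ell\ge1$, $d\ge2$ and $s\ge1$, and put
$$w=d^\ell,\qquad \Delta=8\ell,\qquad h=(\Delta+1)s+1,\qquad k=16h^2,\qquad D=s(2h+3)+1 .$$
The elements of $A=[d]^\ell$ are called *words*.

**The skeleton.** We first define an auxiliary directed graph, whose vertices and edges we call *nodes* and *arcs*. Take one *hub* $o$ in layer $0$ and $k$ hubs in each of the layers $1,\dots,D$.

(S1) Each hub in a layer $i<D$ is the root of a binary out-tree with one leaf for each hub of layer $i+1$.

(S2) Each hub in a layer $i>0$ is the root of a binary in-tree with one leaf for each hub of layer $i-1$. For $i=1$ this tree is a single node.

(S3) For hubs $u,v$ in layers $i,i+1$, an arc joins the leaf for $v$ in the out-tree of $u$ to the leaf for $u$ in the in-tree of $v$.

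(S4) Every arc obtained so far is subdivided into a path of $\ell$ arcs.

For $u,v$ as in (S3), let $[u,v]$ be the unique path from $u$ to $v$. The *block* of a hub consists of the nodes of its trees and the inner nodes of the subdivided arcs starting at them. The blocks partition the nodes, and $[u,v]$ lies in the blocks of $u$ and $v$. All in-degrees and out-degrees are at most two, and the sinks are the hubs of layer $D$. Let $N$ be twice the number of nodes. For fixed $\ell$ we have $N=O(Dk^2)=O(s^6)$.

**Windows and keys.** Every node $u$ present before (S4) receives $\ell$ *coordinates* $(u,1),\dots,(u,\ell)$. On the subdivided arc from $u$ to $v$, the node at distance $j\in\{0,\dots,\ell\}$ from $u$ has the *window*
$$\big((v,1),\dots,(v,j),(u,j+1),\dots,(u,\ell)\big).$$
Thus along each arc of the skeleton the window changes in one place, the *slot* of that arc. Each coordinate lies in the windows of at most $4\ell$ nodes.

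A *key* $x$ assigns an element of $[d]$ to every coordinate. We write $x[v]\in A$ for the word it shows in the window of $v$.

**The board.** The positions and moves are as follows, where $a,b$ are words.

(B1) From $*$, player $p$ moves to any $(o,a)$.

(B2) If $v$ is a sink, $(v,a)$ is terminal. Otherwise $q$ moves from $(v,a)$ to $(e,a)$, where $e$ is any arc leaving $v$.

(B3) From $(e,a)$, player $p$ moves to any $(e,a,b)$ such that $b$ agrees with $a$ outside the slot of $e$.

(B4) At $(e,a,b)$ with $e=uv$, player $q$ either *accepts*, moving to $(v,b)$, or *challenges*, moving to a terminal position $\tau(e,a,b)$.

For a key $x$, let $W(x)$ consist of the terminal positions in (B2) and the positions $\tau(uv,x[u],x[v])$ for all arcs $uv$. Call the resulting game $\mathcal G_x$.

Informally, $p$ carries a word through the skeleton and may rewrite one letter on each arc. The opponent steers, and may at any time ask whether the latest step agrees with the key. A lost play shows that one of two consecutive words was wrong, but not which one.

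**Proposition 3.1**

(a) *The board has between $w$ and $Nw$ positions of $p$, and between $wd$ and $4Nwd$ edges.*

(b) *Every trace has at most $2N$ positions. There are at most $w^{2N}$ partial traces and at most $w^N$ keys.*

(c) *In every $\mathcal G_x$, player $p$ has a winning strategy of size at most $4N$.*

**Proof.** The skeleton has $N/2$ nodes and fewer than $N$ arcs, and no position has more than $w$ moves. Counting gives (a) and (b). For (c), let $p$ move from $*$ to $(o,x[o])$ and from $(uv,x[u])$ to $(uv,x[u],x[v])$. Every compatible trace ends in $W(x)$. Apart from $*$, these traces use one position for each node and three for each arc. □

## 4 Learning to win with small memory

### 4.1 From a learning rule to an identity

Every node $v$ has two *cells*, $v^0$ and $v^1$, so there are $N$ cells. A cell $c$ inherits the window and the block of its node, and $x[c]$ denotes the corresponding word. Each coordinate lies in the windows of at most $\Delta$ cells.

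A *marking* $z$ assigns a sign to every cell. We interpret it as follows.

- The node $o$ is always *on*, and the sinks are always *off*. Any other node $v$ is on if $z_{v^0}=1$ and off otherwise.
- A non-sink node $v$ *points along* one of its outgoing arcs. If there are two, the sign $z_{v^1}$ selects it.
- An arc $uv$ is *broken* if $u$ is on, $u$ points along $uv$, and $v$ is off.

A *table system* $y$ consists of a table $y_c:A\to\{\pm1\}$ for each cell $c$. The signs $y_{v^0}(a)$ and $y_{v^1}(a)$ determine, by the same conventions, whether the position $(v,a)$ is on and along which arc it points.

We say that $q$ *follows* $y$ if he always takes the arc pointed along, and challenges at $(uv,a,b)$ exactly when $(v,b)$ is off. Every play then ends in some $\tau(uv,a,b)$ such that $(u,a)$ is on and points along $uv$, while $(v,b)$ is off.

A key and a table system determine a marking $Z=Z(x,y)$ by $Z_c=y_c(x[c])$. If $x$ and $y$ are uniform and independent, then $Z$ is uniform and independent of $x$. For a function $f$ on keys and a function $g$ on table systems, put
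$$\langle f,g\rangle(z)=\mathbb E\big[f(x)g(y)\mid Z=z\big]=2^N\,\mathbb E\big[f(x)g(y)\mathbf 1(Z=z)\big].$$

**Proposition 4.1** *For every learning rule with $S$ bits and every positive integer $T$, there are a number $\kappa\in[0,1]$ and two lists $\mathcal L,\mathcal R$ of pairs $(f,g)$ of $[0,1]$-valued functions with the following properties.*

(a) *In some $\mathcal G_x$, some opponent makes $p$ lose all of the first $T$ plays with probability at least $1-\kappa$.*

(b) $\kappa+\sum_{\mathcal L}\langle f,g\rangle=\sum_{\mathcal R}\langle f,g\rangle$ *on all markings.*

(c) *For each pair in $\mathcal R$ there is an arc $e$ such that $\langle f,g\rangle(z)=0$ unless $e$ is broken in $z$.*

(d) *Each list has at most $T2^Sw^{2N}$ members and satisfies $\sum g(y)\le 2NT$ for every $y$.*

**Proof.** A *stage* is a triple $\sigma=(t,m,\pi)$, where $1\le t\le T$, $m$ is a memory state and $\pi$ is a partial trace. Let $U_\sigma(x)$ be the greatest probability with which an opponent in $\mathcal G_x$, starting from $\sigma$, can make $p$ lose all the plays $t,\dots,T$. Backward induction gives the following.

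- If $p$ is to move, $U_\sigma$ is the average of $U$ over the next stages, with the probabilities (L1).
- If $q$ is to move, $U_\sigma$ is the maximum of $U$ over the next stages.
- If $\pi$ is complete, $U_\sigma(x)$ is $0$ when $\pi$ ends in $W(x)$ and is $V_\sigma(x)$ otherwise. Here $V_\sigma$ is the average of $U_{(t+1,m',*)}$ over the state $m'$ drawn by (L2) after a loss, and $V_\sigma=1$ if $t=T$.

Let $\sigma_0$ be the initial stage, and put $\kappa=1-\mathbb E\,U_{\sigma_0}(x)$. Then (a) holds.

Now consider a fictitious run of $T$ plays in which $q$ follows $y$ and the rule is told after every play that it has lost. No key is involved in this run. Let $g_\sigma(y)$ be the probability that it passes through $\sigma$.

Fix $x$ and follow the value $U_\sigma(x)$ along the run, taking it to be $1$ after the last play. Moves of $p$ do not change it in expectation. A move of $q$ from a stage $\sigma^-$ to $\sigma$ lowers it by $U_{\sigma^-}(x)-U_\sigma(x)\ge0$. The end of a play at $\sigma$ raises it in expectation by $V_\sigma(x)-U_\sigma(x)\ge0$. Summing the changes gives
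$$1-U_{\sigma_0}(x)+\sum_{\sigma\text{ entered by a move of }q}(U_{\sigma^-}-U_\sigma)(x)\,g_\sigma(y)=\sum_{\sigma\text{ entered by a challenge}}(V_\sigma-U_\sigma)(x)\,g_\sigma(y).$$
The two sums define $\mathcal L$ and $\mathcal R$. Taking expectations conditional on $Z=z$ yields (b).

Suppose that a term on the right, with trace ending in $\tau(uv,a,b)$, is non-zero at $(x,y)$. Its first factor forces $a=x[u]$ and $b=x[v]$. Its second factor forces $(u,a)$ to be on and to point along $uv$, and $(v,b)$ to be off. Hence $uv$ is broken in $Z(x,y)$, which proves (c). Part (d) follows from Proposition 3.1(b). □

### 4.2 Approximation by local functions

Put $\theta=2^{3\Delta+6}$.

**Proposition 4.2** *Suppose that $B\ge2$ and*
$$B\,\theta^\ell(8N)^{2\ell\Delta}\le w. \tag{1}$$
*Then for all $[0,1]$-valued $f$ and $g$ there is a finite sum $J$ of non-negative functions on markings, each depending on at most $(\Delta+1)s$ cells, such that*
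$$|\langle f,g\rangle(z)-J(z)|\le 2^{1-s}\,\mathbb E g+2^{N-B}\qquad\text{for every } z.$$

**Proof.** We may assume $f\ne0$.

*Step 1: Decomposition.* For a set $Q$ of coordinates, let $C(Q)$ be the set of cells whose windows meet $Q$. Then $|C(Q)|\le\Delta|Q|$. A *piece* is a triple $(Q,\eta,\varphi)$ such that

- $\eta$ specifies the tables of the cells in $C(Q)$;
- $\varphi$ is a non-zero $[0,1]$-valued function on keys;
- the restriction $x_Q$ and the signs $\eta_c(x[c])$, $c\in C(Q)$, are constant on the support of $\varphi$.

The piece represents the function $\varphi(x)\mathbf 1_\eta(y)$, where $\mathbf 1_\eta$ indicates that $y$ extends $\eta$. Its *mass* and *potential* are
$$\mu=\mathbb E\varphi\cdot\mathbb E[g\mathbf 1_\eta],\qquad \Phi=\big(4^{\Delta+1}/d\big)^{|Q|/2}\sqrt{\mathbb E\varphi}\cdot\mathbb E[g\mathbf 1_\eta].$$
Since $\mathbb E\varphi\le d^{-|Q|}$, we have $2^{(\Delta+1)|Q|}\mu\le\Phi$. Call the piece *spread* if
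$$\mathbb E[\varphi\,\mathbf 1(x_R=\alpha)]\le(\theta/d)^{|R|}\,\mathbb E\varphi$$
for every non-empty set $R$ of coordinates disjoint from $Q$ and every $\alpha\in[d]^R$.

We split a piece as follows. Set $\psi_1=\varphi$. While $\psi_j\neq0$ and $(Q,\eta,\psi_j)$ is not spread, choose a violating pair $(R_j,\alpha_j)$ and put
$$\varphi_j=\psi_j\mathbf 1(x_{R_j}=\alpha_j),\qquad \psi_{j+1}=\psi_j-\varphi_j .$$
The supports shrink, so this stops. The last remainder, if non-zero, gives a spread piece, which we declare *final*.

For each $j$ and each extension $\eta'$ of $\eta$ to $C(Q\cup R_j)$, divide $\varphi_j$ into at most $2^{\Delta|R_j|}$ non-zero parts according to the signs $\eta'_c(x[c])$ of the new cells. Together with $Q\cup R_j$ and $\eta'$, these parts are the *children* of the piece. The functions represented by the children and the final piece add up to $\varphi(x)\mathbf 1_\eta(y)$.

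By the Cauchy–Schwarz inequality, the children with index $j$ have total potential at most
$$\frac{\Phi}{\sqrt{\mathbb E\varphi}}\Big(\frac{2^{3\Delta+2}}{d}\Big)^{|R_j|/2}\sqrt{\mathbb E\varphi_j}\ \le\ \frac{\Phi}{4\sqrt{\mathbb E\varphi}}\cdot\frac{\mathbb E\varphi_j}{\sqrt{\mathbb E\psi_j}} .$$
Here we used $\mathbb E\varphi_j>(\theta/d)^{|R_j|}\mathbb E\psi_j$ and $2^{3\Delta+2}/\theta=1/16$. Moreover,
$$\frac{\mathbb E\varphi_j}{\sqrt{\mathbb E\psi_j}}\le2\Big(\sqrt{\mathbb E\psi_j}-\sqrt{\mathbb E\psi_{j+1}}\Big).$$
Summing over $j$, all children together have potential at most $\Phi/2$.

Start with $(\emptyset,\emptyset,f)$, whose potential is at most $\mathbb Eg$, and split all children recursively. This terminates because $Q$ grows. Each split piece yields at most one final piece, of no larger potential. The final pieces therefore satisfy
$$\sum\varphi(x)\mathbf 1_\eta(y)=f(x),\qquad \sum 2^{(\Delta+1)|Q|}\mu\le2\,\mathbb Eg. \tag{2}$$
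In particular, $\langle f,g\rangle$ is the sum of their *contributions* $\langle\varphi,g\mathbf 1_\eta\rangle$.

*Step 2: Fourier coefficients.* Discard the final pieces with $\mathbb E[g\mid y\text{ extends }\eta]<2^{-B}$. By the first part of (2), their total contribution at any $z$ is at most $2^{N-B}$.

Consider a remaining final piece and write $C=C(Q)$. Draw $x$ and $y$ independently, with probabilities proportional to $\varphi$ and $g\mathbf 1_\eta$. Then $Z_C$ has a constant value $\zeta$. Let $b_I$ be the mean of $\chi_I(Z)$ under this distribution. By Fourier inversion, the contribution of the piece is
$$\mu\,2^{|C|}\,\mathbf 1(z_C=\zeta)\sum_{I\cap C=\emptyset}b_I\chi_I(z),\qquad b_\emptyset=1. \tag{3}$$

Let $I\ne\emptyset$ be disjoint from $C$. A window meets the windows of at most $\ell\Delta$ cells. Hence $I$ contains a set $I_0$ of $j\ge|I|/(\ell\Delta)$ cells with pairwise disjoint windows. These windows avoid $Q$.

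Let $F(y)$ be the mean of $\prod_{c\in I}y_c(x[c])$ over our random $x$. Once the tables outside $I_0$ are fixed, $F$ is a multilinear polynomial of degree at most $j$ in the entries of the remaining tables. The coefficient of $\prod_{c\in I_0}y_c(a_c)$ is bounded in absolute value by the probability that $x[c]=a_c$ for all $c\in I_0$. These probabilities sum to $1$, and each is at most $(\theta^\ell/w)^j$ because the piece is spread. So the squares of the coefficients sum to at most $(\theta^\ell/w)^j$.

By Bonami's inequality, the mean of $|F|^B$ over uniform extensions of $\eta$ is at most $(B\theta^\ell/w)^{jB/2}$. Our distribution of $y$ has density at most $2^B$ relative to that uniform distribution. Jensen's inequality and (1) now give
$$|b_I|\le2\,(B\theta^\ell/w)^{j/2}\le2\,(8N)^{-|I|}\le(4N)^{-|I|}.$$
Consequently $\sum_{|I|=i}|b_I|\le4^{-i}$ for every $i\ge1$.

*Step 3: Truncation.* If $|Q|>s$, discard all of (3), which is at most $\frac43\,2^{\Delta|Q|}\mu$. If $|Q|\le s$, discard the terms with $|I|>s$, whose sum has absolute value at most $4^{-s}2^{\Delta|Q|}\mu$. In both cases the error is at most $2^{-s}2^{(\Delta+1)|Q|}\mu$. By (2), these errors add up to at most $2^{1-s}\mathbb Eg$.

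For a retained piece, the truncated sum in (3) equals
$$\Big(1-\sum_{1\le|I|\le s}|b_I|\Big)+\sum_{1\le|I|\le s}\big(|b_I|+b_I\chi_I(z)\big).$$
Every bracket is non-negative. After multiplication by $\mathbf 1(z_C=\zeta)$, each depends on at most $\Delta s+s$ cells. Summing over the retained pieces gives $J$. □

### 4.3 Local identities have large weight

A *pattern* is a set $P$ of pairs $(u,v)$ of hubs, with $v$ in the layer after that of $u$, such that no pair meets layer $D$ and each hub is the first member of at most one pair.

A pattern defines a marking $z^P$. The nodes that are on are $o$ and the nodes of the paths $[u,v]$ with $(u,v)\in P$. All nodes of such a path except the last point along it. Signs not determined by this are $+1$.

A *tip* of $P$ is a hub that is on but is not the first member of a pair. Two facts are immediate from the construction.

(P1) The pairs containing a hub $v$ determine both $z^P$ on the block of $v$ and whether $v$ is a tip.

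(P2) Every arc broken in $z^P$ starts at a tip.

A real function on patterns is *local* if it comes with a set of at most $h$ hubs, its *scope*, and depends only on the pairs meeting the scope. A *tip function* is a local function that vanishes whenever its scope contains no tip.

**Proposition 4.3** *Let $J$ be a finite sum of non-negative local functions and $H$ a finite sum of tip functions. Suppose that $|\kappa+J-H|\le\xi$ on all patterns, where $\kappa\ge4\xi$. Then $\kappa+J(P)\ge2^s\kappa$ for some pattern $P$.*

**Proof.** Let $G(P)$ be $\kappa$ plus the values at $P$ of those summands of $J$ whose scopes contain no tip of $P$. Then $\kappa\le G\le\kappa+J$. By (P1), the difference $\kappa+J-G$ is a sum of tip functions. Hence $|G-H'|\le\xi$ for some sum $H'$ of tip functions.

Say that a pattern has *depth* $i$ if it has exactly one tip, this tip lies in layer $i$, and no pair meets a later layer. The empty pattern has depth $0$. It suffices to show the following: for every $P$ of depth $i$ with $i+2h+3<D$, there is a pattern of depth $i+2h+3$ on which $G$ is at least $2G(P)$. This step can be applied $s$ times.

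*Adding lanes.* Let $1\le\lambda\le k$. In each of the layers $i+1,\dots,i+2h+2$, independently choose a uniformly random ordered list of $\lambda$ distinct hubs. Pair the hubs that have the same place in consecutive lists. This creates $\lambda$ disjoint *lanes*. Add them to $P$, and pair the tip of $P$ with the first hub of the first lane. The resulting random pattern $P_\lambda$ has the last hubs of the lanes as its tips. Put
$$F(\lambda)=\mathbb E\,H'(P_\lambda).$$

We claim that, on $\{1,\dots,k\}$, the function $F$ agrees with a polynomial of degree at most $h$ that is divisible by $\lambda$. It is enough to treat a single tip function, with scope $Y$.

Among the $2h+2$ new layers, some two consecutive ones avoid $Y$. The function does not depend on the pairs between these two layers. The other new pairs form an earlier part and a later part, which are independent and can be generated as follows. In each part, first choose $k$ lanes by ordering each of its layers at random. In the later part, keep a uniformly random set of $\lambda$ lanes. In the earlier part, keep the first lane, attached to $P$, and a uniformly random set of $\lambda-1$ others.

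Condition on the $k$ lanes in both parts. The tip function is now determined by at most $h$ zero-one variables, which record the optional lanes meeting $Y$ that are kept. Give it the value $0$ on any assignment that occurs for no $\lambda$, and write it as a multilinear polynomial in these variables. If all later variables are zero, then $Y$ contains no tip and the value is $0$. Thus every monomial contains a later variable. A monomial with $\alpha$ earlier and $\beta\ge1$ later variables has expectation
$$\frac{\binom{\lambda-1}{\alpha}}{\binom{k-1}{\alpha}}\cdot\frac{\binom{\lambda}{\beta}}{\binom{k}{\beta}} .$$
This has degree $\alpha+\beta\le h$ and is divisible by $\lambda$, which proves the claim.

*Interpolation.* Interpolate $F(\lambda)/\lambda$ at the $h$ points $\lambda_j=16j^2\le k$, $j\in[h]$. At $\lambda=1$, the $j$-th Lagrange polynomial has absolute value at most
$$\prod_{j'\in[h]\setminus\{j\}}\frac{j'^2}{|j'^2-j^2|}=\frac{2\,(h!)^2}{(h-j)!\,(h+j)!}\le2 .$$
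Therefore
$$|F(1)|\le\sum_{j=1}^h\frac{|F(\lambda_j)|}{8j^2}\le\frac14\max_j|F(\lambda_j)| . \tag{4}$$

A summand counted in $G(P)$ does not have the tip of $P$ in its scope. So it is counted in $G(P_1)$, with the same value, whenever the single new lane avoids its scope. This has probability at least $1-h/k\ge15/16$. As all summands are non-negative, $F(1)\ge\frac{15}{16}G(P)-\xi$.

Also $\mathbb E\,G(P_\lambda)\ge|F(\lambda)|-\xi$, because $G\ge0$. By (4), some outcome $P'$ of some $P_{\lambda_j}$ satisfies
$$G(P')\ge\tfrac{15}{4}G(P)-5\xi .$$

*Merging.* Pair all tips of $P'$ with one uniformly random hub of layer $i+2h+3$. The result has depth $i+2h+3$. A summand counted in $G(P')$ is still counted, with the same value, unless its scope contains the chosen hub. Hence some outcome $P''$ satisfies
$$G(P'')\ge\tfrac{15}{16}G(P')\ge\tfrac72G(P)-5\xi\ge2G(P),$$
where the last inequality uses $G(P)\ge\kappa\ge4\xi$. □

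### 4.4 The lower bound

**Theorem 4.4** *For every integer $\ell\ge1$ there is a positive integer $C$ with the following property. For all integers $r,d\ge2$ with $d^\ell\ge r^C$, there is a family of at most $d^{\,r^C}$ games on one board such that:*

(a) *the board has between $d^\ell$ and $r^Cd^\ell$ positions of $p$, and between $d^{\ell+1}$ and $r^Cd^{\ell+1}$ edges;*

(b) *in each game, $p$ has a winning strategy of size at most $r^C$;*

(c) *for every learning rule with at most $d^\ell/r^C$ bits of public memory, there are a game of the family and an opponent such that $p$ loses all of the first $2^r$ plays with probability at least $1-2^{-r}$.*

*For a deterministic rule these losses are certain, and the opponent can be taken to be a fixed sequence of positional strategies.*

**Proof.** Use the games $\mathcal G_x$ with $s=C_0r$. Since $N=O(s^6)$, the integer $C_0=C_0(\ell)$ can be chosen so that $40N\le2^{s-2r}$ for all $r\ge2$. Put
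$$T=2^r,\qquad S=w/r^C,\qquad B=S+2N\log w+N+s .$$
The numbers $N$, $s$ and $\theta^\ell(8N)^{2\ell\Delta}$ are bounded by powers of $r$ whose exponents depend only on $\ell$. Moreover, $1\le\log w\le2\sqrt w\le2w/r^{C/2}$. Hence (1) holds if $C$ is large enough. For large $C$, Proposition 3.1 also gives (a), (b) and the bound on the number of games.

Given a rule, take $\kappa,\mathcal L,\mathcal R$ from Proposition 4.1 and apply Proposition 4.2 to every pair in the two lists. By Proposition 4.1(d), the errors add up to at most
$$2\big(2^{1-s}\cdot2NT+T2^Sw^{2N}2^{N-B}\big)\le10NT\,2^{-s}=:\xi .$$

Restrict all functions to the markings $z^P$. By (P1), a function of at most $(\Delta+1)s$ cells becomes a local function with a scope of at most $h-1$ hubs. The approximations for $\mathcal L$ therefore add up to a sum $J$ of non-negative local functions, and $J\le2NT+\xi$.

Now consider a pair in $\mathcal R$, and let $u$ be the initial node of its arc in Proposition 4.1(c). By (P2), $\langle f,g\rangle(z^P)=0$ unless $u$ is a tip of $P$. If $u$ is not a hub, replace the approximation by $0$. Otherwise, multiply its summands by the indicator that $u$ is a tip, and add $u$ to their scopes. Neither change increases the error. We obtain a sum $H$ of tip functions with $|\kappa+J-H|\le\xi$.

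By Proposition 4.3, either $\kappa<4\xi$ or $2^s\kappa\le1+2NT+\xi$. In both cases
$$\kappa\le40NT\,2^{-s}\le2^{-r}.$$
Proposition 4.1(a) now gives (c). The last assertion follows from the remarks in Section 2. □

**Corollary 4.5** *For every $\varepsilon>0$ there is a $\delta>0$ such that, for infinitely many $n$, some family of games on a board with $n$ edges has the following properties. Each game has a winning strategy for $p$ of size at most $n^\varepsilon$. Every rule with at most $n^{1-\varepsilon}$ bits of public memory can be made, in one of these games, to lose its first $2^{n^\delta}$ plays with probability at least $1-2^{-n^\delta}$.*

**Proof.** Take $\ell\ge3/\varepsilon$ and $d=r^C$, and let $r$ grow. Then $d^{\ell+1}\le n\le d^{\ell+2}$. The strategies have size at most $d\le n^\varepsilon$, and the memory allowed by the theorem is $d^{\ell-1}\ge n^{1-\varepsilon}$. Finally, $r\ge n^\delta$ for $\delta=1/(C(\ell+2))$. □

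**Corollary 4.6** *There is a constant $C'$ such that, for infinitely many $\nu$, some family of games on a board with $\nu$ positions of $p$ and at most $\nu^3$ edges has the following properties. Each game has a winning strategy for $p$ of size at most $(\log\nu)^{C'}$. Every rule with at most $\nu/(\log\nu)^{C'}$ bits of public memory can be made, in one of these games, to lose its first $\nu^{\Omega(\log\nu)}$ plays with probability $1-o(1)$.*

**Proof.** Take $\ell=1$ and $r=\lceil\log d\rceil^2$ with $d$ large. Then $d\le\nu\le r^Cd$, so $\log\nu=(1+o(1))\log d$, and the memory allowed by the theorem is at least $\nu/r^{2C}$. □

## 5 Comments and discussion

(a) *The range of memory sizes.* The lower bound is not caused by a lack of room for the strategy. A rule may try the keys in turn, use the strategy of Proposition 3.1(c) for the current key, and pass to the next key after each loss. In the games of Corollary 4.5 this takes at most $n^\varepsilon\log n$ bits and loses at most $2^{n^\varepsilon\log n}$ plays. For $\varepsilon<1/2$, the least worst-case number of losses of a deterministic rule in these games is therefore $2^{n^{\Theta(1)}}$ for every memory size between $n^\varepsilon\log n$ and $n^{1-\varepsilon}$. With $n$ bits it is less than $n$. In Corollary 4.6, the memory bound is within a polylogarithmic factor of the memory of LNWP.

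(b) *Draws.* Our boards are acyclic, so avoiding a loss is the same as winning. The lower bounds thus apply equally to learning a drawing strategy in the sense of [2].

(c) *Two moves at each position.* Player $q$ never has more than two moves. Replacing each choice of $p$ by a balanced binary tree at most doubles the number of edges and multiplies the size of a strategy by $O(\log w)$. Traces and learning rules on the two boards correspond to each other. Hence Corollary 4.5 also holds for boards of out-degree at most two.

(d) *Secret memory.* Theorem 4.4 covers rules that randomize their moves but update their memory deterministically, against an opponent who sees only the plays. It does not cover rules that keep secret random information from one play to the next. The proof of Proposition 4.1 fails for them, because the opponent can no longer maximize separately for each memory state. We leave open whether an exponential bound holds for such rules.
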